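# RECURRENT INTEGRATE-AND-FIRE CIRCUITS COMPUTE SIGMOID, SiLU AND GELU AT THE RATE 1/T, BUT NOT WITH RATIONAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate-based conversion of Artificial Neural Networks (ANNs) into Spiking Neural Networks (SNNs) rests on one guarantee. If the mean input converges at the rate $1/T$, then the firing rate of an integrate-and-fire (IF) neuron converges at the same rate to a clipped ReLU. We ask how far this guarantee extends to a fixed recurrent circuit of such neurons, with exact and unbounded membrane potentials.

With parameters in $\mathbb Z[\sqrt2]$, it holds for every Lipschitz target $f:[0,1]\to[0,1]$ that is computable in linear space and polynomial time. This covers rescaled sigmoid, SiLU and GELU on bounded intervals. With rational parameters, it fails for every non-affine $C^2$ target: on one constant input, every circuit of $N$ neurons has error $\Omega(T^{-1+13^{-N}/3})$ for infinitely many $T$. For targets that meet both hypotheses, a construction with integer parameters shows that the optimal convergence exponent of rational circuits is $1-2^{-\Theta(N)}$. The constants in our constructions are very large.

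## 1 INTRODUCTION

SNNs communicate through binary events, which makes them attractive for low-power inference. A common way to obtain one is to replace each unit of a trained ANN by an IF neuron whose firing rate represents the activation (Cao et al., 2015; Rueckauer et al., 2017). The parameters of such a network do not depend on the latency $T$, and its accuracy improves for as long as it runs.

Anonymous (2026, Proposition 3.2) makes this precise. If the cumulative input stays within a constant of $tx$, then the spike count stays within a constant of $t\min\{\max\{x/\theta,0\},1\}$, where $\theta$ is the threshold. The conclusion has the same form as the hypothesis, so the guarantee passes through any number of layers. Since the limit is piecewise linear, those authors regard IF dynamics as tied to ReLU. For other activations they introduce Piecewise Few-Spike (PWFS) neurons, which use weighted spikes and parameters designed for a given latency.

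For feedforward circuits the restriction is real. We ask whether a fixed *recurrent* circuit of unmodified IF neurons can satisfy the same guarantee with a curved function $f$.

The main difficulty is to emit the answer evenly. A neuron with bias $y$ fires at rate $y$ with bounded count error. But $y=f(x)$ is learned at run time and stored in membrane potentials, and a potential cannot be injected into another neuron as a current. Whether this obstacle can be overcome depends on the arithmetic of the parameters.

**Contributions.** For circuits with exact, unbounded potentials and a single output neuron, we prove the following.

- Rational parameters never give the rate $1/T$ for a non-affine $C^2$ target. With $N$ neurons, the exponent falls short of $1$ by at least $13^{-N}/3$ (Theorem 3.3).
- For Lipschitz targets that satisfy a computability condition, integer parameters reduce this loss to $2^{-\Omega(N)}$ (Theorem 3.4).
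- Under the same condition, parameters in $\mathbb Z[\sqrt2]$ remove the loss entirely, with no logarithmic factor (Theorem 4.2). The rate is optimal, and the condition is close to necessary for such circuits.

## 2 RELATED WORKS

**Conversion beyond ReLU.** Existing methods approximate the activation with a group of neurons (Jiang et al., 2024) or change the neuron model. Examples of the second kind are few-spike neurons (Stöckl & Maass, 2021), sign-gradient dynamics (Oh & Lee, 2024), stochastic finite-state neurons (Jia & Xiao, 2026) and PWFS neurons. PWFS reaches error $\mathcal O(T^{-2})$ with a parameter table that grows with $T$. We keep the IF neuron, a fixed circuit and the plain spike count.

**Recurrent networks.** Under contraction and boundedness assumptions, Xiao et al. (2021, Theorem 2) show that recurrent IF firing rates converge to the solution of a clipped linear equation. This solution is piecewise linear in the input; see also Oh & Lee (2026). Our circuits are not contractive. Spiking networks can simulate Turing machines (Maass, 1996), and recurrent ReLU networks approximate continuous functions (Abadie et al., 2026), but neither fact controls a spike count at all times. Siegelmann & Sontag (1994) separate real from rational weights by storing noncomputable information in a weight. Our separation needs only $\sqrt2$ and concerns the speed of convergence.

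**Discrepancy and borrowed techniques.** One could try to emit a stored rate $y$ by comparing it with a fixed sequence in $[0,1]$. By Schmidt (1972), this gives bounded count error for at most countably many $y$. We use hierarchical self-simulation instead, an idea of Gács (1986) that Durand et al. (2012) developed for tilings. Our counter routines follow Minsky (1967) and Fischer et al. (1968). The lower bound adapts the induction of Rackoff (1978), with the thin configurations of Künnemann et al. (2023). It also uses an elementary argument on rational points near convex curves, in the spirit of Jarník (1926).

## 3 THEORETICAL ANALYSIS OF RATIONAL CIRCUITS

### 3.1 IF circuits and rate codes

Let $H(v)=1$ for $v\ge0$ and $H(v)=0$ otherwise, applied coordinatewise. We call $H(v)$ the *sign* of $v$.

**Definition 3.1** (IF circuit). *An **IF circuit** with $N$ neurons has weights $W\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$, biases $b\in\mathbb R^N$, thresholds $\theta\in(0,\infty)^N$ and initial potentials $u(0)\in\mathbb R^N$. With $s(0)=0$ and real inputs $x(t)$, it evolves by*

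$$\begin{cases}u_{pre}(t)=u(t-1)+Ws(t-1)+wx(t)+b,\\ s(t)=H(u_{pre}(t)-\theta),\\ u(t)=u_{pre}(t)-\operatorname{diag}(\theta)s(t).\end{cases}$$

*Its output is the spike count $Y(t)=\sum_{i\le t}s_N(i)$. The circuit is **over** a ring if all its parameters lie in that ring. A **$C$-code** of $x\in[0,1]$ is a real sequence with $|\sum_{i\le t}x(i)-tx|\le C$ for all $t$.*

The neurons and the codes are those of Anonymous (2026). Put $z(t)=u_{pre}(t)-\theta$ and $A=W-\operatorname{diag}(\theta)$. For $t\ge1$ the dynamics become

$$z(t+1)=z(t)+As(t)+wx(t+1)+b,\qquad s(t)=H(z(t)).\tag{1}$$

**Definition 3.2** (Admissible target). *A function $f:[0,1]\to[0,1]$ is **admissible** if it is Lipschitz and the following holds for some $\alpha\in(0,1)$. Given $x$ with $n$ binary digits, a multitape Turing machine computes $f(x)$ within $2^{-n}$, in space $\mathcal O(n)$ and time $\mathcal O(2^{\alpha n})$.*

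Sigmoid, SiLU and GELU on a bounded interval are admissible after a rational affine rescaling of domain and range. The power series involved need only $\mathcal O(n)$ terms in $\mathcal O(n)$-bit arithmetic.

### 3.2 The optimal exponent

A single noise-free input limits all rational circuits.

**Theorem 3.3** (Lower bound). *Let $f:[0,1]\to[0,1]$ be $C^2$ and non-affine on some subinterval. There is $x^*\in[0,1]$, depending only on $f$, with the following property. On the input $x(t)\equiv x^*$, every IF circuit with $N$ neurons, rational $W,w,b,\theta$ and arbitrary $u(0)$ satisfies*

$$\limsup_{T\to\infty}\;T^{\,1-13^{-N}/3}\left|\frac{Y(T)}T-f(x^*)\right|>0.$$

The proof is in Appendix A. At some time scale, each neuron is either too far from its threshold to switch, or close enough to have few effective states. The circuit then falls into a short cycle, and the curvature of $f$ rules out the firing rate of that cycle.

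The exponential dependence on $N$ is correct, as we prove in Appendix D.

**Theorem 3.4** (Upper bound). *There is an absolute constant $c_0$ such that every admissible $f$ has a constant $N_f$ with the following property. For each integer $k\ge1$, some IF circuit over $\mathbb Z$ with at most $N_f+c_0k$ neurons satisfies*

$$\left|\frac{Y(T)}T-f(x)\right|\le c_{f,k}(1+C)\,T^{-1+2^{-k}}$$

*for all $x\in[0,1]$, all $C\ge0$, all $C$-codes of $x$ and all $T\ge1$.*

For a target covered by both theorems, the best convergence exponent of rational circuits with $N$ neurons is therefore $1-2^{-\Theta(N)}$.

## 4 THE SELF-SIMULATING CIRCUIT

With $\sqrt2$ available, a bounded potential can store arbitrarily many digits. We build a program $U$ that runs a slower copy of itself in the low-order digits of its own registers. That copy can run another, so a fixed number of registers supports any number of time scales.

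**Programs and counters.** Let $\mathcal V=\{m+n\sqrt2:m,n\in\mathbb Z,\ |m|,|n|\le2\}$. A *program* has finitely many numbered states and real registers $z\in\mathbb R^d$. In each step, the state $q$ and the signs $H(z)$ determine the next state and an *action* $(v_0,\dots,v_d)\in\mathcal V^{d+1}$. The program outputs $v_0$ and adds $v_j$ to $z_j$. We call this finite rule its *table*, and $(q,z)$ its *configuration*.

A register holding $2c-1+\eta$, with $c\in\mathbb N_0$ and $|\eta|<1$, is a *counter* of value $c$. Its sign tests whether $c=0$, and adding $\pm2$ changes $c$ without disturbing $\eta$. A pair of counters $(p,0)$ runs a loop of length $p$: move one unit per iteration, then move all units back.

**Offline preparation.** The registers of $U$ are:

- four counters TABLE, STATE, BIT and PORT;
- the scratch counters of a lookup routine;
- two *banks*, each consisting of two loop pairs $(p,0)$ and two loop pairs $(r,0)$.

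To define the lookup, fix a computable bijection $\langle\cdot,\cdot\rangle:\mathbb N_0^2\to\mathbb N_0$ and list the primes as $\pi_0,\pi_1,\dots$. Suppose TABLE, STATE and PORT hold $P\ge1$, $q$ and $n$. The routine replaces $(q,n)$ by the pair whose code is the exponent of $\pi_{\langle q,n\rangle}$ in $P$. It preserves $P$ and clears its scratch counters. Such a routine exists because every computable function can be computed with finitely many counters, using increments, decrements and zero tests (Minsky, 1967).

This fixes $d$, so we can number the finitely many sign vectors and actions. The positive integers $P,p,r$ are chosen in Appendix C, subject to $p^2-2r^2=1$. Put

$$\kappa=p-r\sqrt2=\frac1{p+r\sqrt2},\qquad\lambda=\kappa^2<p^{-2}.$$

For a bit $a$ and a configuration $(q,z)$ of $U$, define another configuration

$$\operatorname{Enc}(a;q,z)=\big(q_{\rm start},\;2c-\mathbf 1+\lambda z\big).\tag{2}$$

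Here $c\in\mathbb N_0^d$ assigns $P,q,a$ to TABLE, STATE and BIT, fills the banks as above, and is zero elsewhere. From $q_{\rm start}$, the program runs the following three phases and returns to $q_{\rm start}$. It also has a state $q_{\rm idle}$ in which it stays forever with zero action.

**Phase 1: Reading.** To read register $j$, move its count into PORT. (If $j$ is PORT itself, there is nothing to move.) The register now holds $-1+\lambda z_j$. Add $1$, remember the sign, subtract $1$, and move the count back. The remembered sign is $H(z_j)$. Read all registers except STATE and BIT in this way.

**Phase 2: Timed lookup.** Run a loop of length $p$ on the first bank as a timer. In parallel, do the following:

1. Read STATE and BIT, and output $a$.
2. Write the number of the sign vector $H(z)$ into PORT.
3. Run the lookup routine.
4. Empty PORT, and remember the action $(v_0,\dots,v_d)$ whose number it held.

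Then wait for the timer.

**Phase 3: Writing.** For $j=0,\dots,d$ in turn, add $\lambda v_j$ to register $j$, where $j=0$ stands for the output. Use nested loops on a bank that does not contain register $j$. To add $\kappa v$, add $v$ a total of $p$ times and then $-\sqrt2v$ a total of $r$ times. To add $\lambda v_j$, add $\kappa v_j$ a total of $p$ times and then $\kappa(-\sqrt2v_j)$ a total of $r$ times. The elementary summands are $v_j$, $-\sqrt2v_j$ and $2v_j$. Each is a sum of two elements of $\mathcal V$ and is added in exactly two steps.

Iterating (2) gives a source whose rate can be set through its registers.

**Proposition 4.1** (Programmable rates with bounded error). *There are $P,p,r$ and an integer $K\ge2/\lambda\ge8$ with the following property. For all $i\ge1$ and all bits $a_0,\dots,a_{i-1}$, there is a configuration of $U$ with state $q_{\rm start}$ that recurs after $K^i$ steps, and whose cumulative output $Z$ satisfies*

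$$Z(K^i)=K^iy,\qquad|Z(n)-ny|\le20K\ \text{ for all }n,\qquad y:=\frac1K\sum_{j<i}a_j\Big(\frac\lambda K\Big)^j.$$

*Its registers have the form $m+m'\sqrt2$, with integers $m,m'=\mathcal O(\lambda^{-i})$ that are computable from the bits in time polynomial in $i$ and space $\mathcal O(i)$.*

A slow controller estimates $x$, evaluates $f$, and reprograms copies of $U$ at geometrically spaced times. This yields the main result, proven in Appendix C.

**Theorem 4.2** (The $1/T$ guarantee beyond ReLU). *For every admissible $f$ there are an IF circuit over $\mathbb Z[\sqrt2]$ and a constant $c_f$ such that*

$$\left|\frac{Y(T)}T-f(x)\right|\le\frac{c_f(1+C)}T$$

*for all $x\in[0,1]$, all $C\ge0$, all $C$-codes of $x$ and all $T\ge1$.*

The rate is optimal. If $0<f(x)<1$, then $Y(t)-tf(x)$ moves by at least $\min\{f(x),1-f(x)\}$ in every step, so it cannot tend to zero.

Admissibility is close to necessary. Suppose the conclusion holds, and let $T=\lfloor1/|x-x'|\rfloor$ for $x\neq x'$. The sequence equal to $x$ until time $T$ and to $x'$ afterwards is a $1$-code of $x'$. Comparing it with the constant code of $x$ gives $|f(x)-f(x')|\le3c_f/T\le6c_f|x-x'|$. Moreover, simulating $\mathcal O(2^n)$ steps of the circuit computes $f$ within $2^{-n}$, in linear space and time $2^nn^{\mathcal O(1)}$.

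The guarantee also composes, because affine combinations and delays of codes are again codes. Take a fixed multilayer perceptron with sigmoid, SiLU or GELU units on a bounded domain. Replace each unit by a copy of the circuit, and connect the copies by the rescaled ANN weights. The resulting fixed IF network represents every activation with error $\mathcal O(1/T)$.

## 5 CONCLUSION

The $1/T$ guarantee of rate-based conversion extends to the usual smooth activations without changing the neuron model. The extension needs recurrence and an irrational parameter. With rational parameters a polynomial loss is unavoidable, and its exponent can be made exponentially small in the number of neurons, but no smaller.

**Limitations and Future Work.** The constructions need exact, unbounded potentials and have very large constants, so they are not practical conversion methods. The lower bound concerns the spike count of one fixed circuit as $T\to\infty$. It does not cover circuits redesigned for each latency, or weighted readouts. We have not determined the base of the exponential in $2^{-\Theta(N)}$, or the smallest circuit that attains $1/T$ for a given activation.

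## A LOWER BOUND FOR RATIONAL CIRCUITS

Fix a nondegenerate closed interval $J$ on which $f$ is $C^2$, $0<\mu\le|f''|\le\Lambda$ and $|f'|\le\Lambda$. In this appendix, fractions need not be in lowest terms. Call $p/q\in J$ *hard* if

$$\Big|f\Big(\frac pq\Big)-\frac a{cq}\Big|\ge\frac\mu{4q^2}\quad\text{for all integers }a\text{ and }c\ge1\text{ with }c^3\le\frac q{2\Lambda}.$$

**Lemma A.1.** *Among any three consecutive fractions with denominator $q$ in $J$, one is hard.*

*Proof.* Otherwise choose a violating approximation $a_j/(c_jq)$ for each of the three, and let $\Delta$ be the second difference of these approximations. It differs by less than $\mu/q^2$ from the second difference of $f$, which equals $f''(\zeta)/q^2$ for some $\zeta\in J$. Hence $0<|\Delta|<2\Lambda/q^2$. But $\Delta$ is an integer multiple of $1/(c_1c_2c_3q)\ge2\Lambda/q^2$, a contradiction. □

*Proof of Theorem 3.3.*

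**Step 1: The input.** Let $q_m=q_0^{13^m}$, with $q_0$ a large integer. Choose a hard $p_0/q_0$ in the middle third of $J$. By Lemma A.1, choose successively a hard $p_{m+1}/q_{m+1}$ in $p_m/q_m+\{0,1,2\}/q_{m+1}$. For large $q_0$ all these fractions lie in $J$. Their limit $x^*$ satisfies

$$0\le x^*-p_m/q_m\le3q_m^{-13}.\tag{3}$$

**Step 2: Integer dynamics.** Fix a circuit. After multiplying (1) by a common denominator, we may assume that $A,w,b$ are integral. Put $\phi=z(1)-wx^*$ and $v(t)=\lfloor z(t)\rfloor$. Then $z(t)-\phi-wx^*t$ is integral, $s(t)=H(v(t))$, and

$$v(t+1)=v(t)+As(t)+b+e(t),\qquad e(t):=\lfloor\phi+wx^*(t+1)\rfloor-\lfloor\phi+wx^*t\rfloor.\tag{4}$$

Let $B\ge1$ be an integer that bounds all $|w_j|$ and all $|v_j(t+1)-v_j(t)|$.

Suppose that the limit superior in the theorem is zero. Take $R=q_m$ with $m$ large, and put

$$r_n=R^{13^n}=q_{m+n},\qquad\tau_n=r_n^3,\qquad\varepsilon=\frac\mu{32(N+1)}.$$

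Since $\tau_N^{13^{-N}/3}=R$, for large $m$ we have $R\ge\max\{3BN,2\Lambda\}$ and

$$|Y(t)-tf(x^*)|\le\varepsilon R\qquad\text{for all }t\le\tau_N.\tag{5}$$

A *window* is a set of consecutive times in $[1,\tau_N]$. Neuron $j$ is *frozen* on a window if $s_j$ is constant there. We prove the following by strong induction on $n=0,\dots,N$:

> No window of length $\tau_n$ has $N-n$ or more frozen neurons.

For $n=N$ this is false, which gives the desired contradiction. Assume the statement for all smaller values, and suppose that $N-n$ neurons are frozen on a window $I$ of length $\tau_n$. Let $F$ be the set of the other $n$ neurons. Write $q=r_n$ and $p=p_{m+n}$.

**Step 3: Few states are visited.** Fix $t\in I$ and $l<n$. Every neuron with $|v_j(t)|>B\tau_l$ is frozen on any subwindow of $I$ that has length $\tau_l$ and contains $t$. By the induction hypothesis, $F$ contains fewer than $n-l$ such neurons. So the $(l+1)$-th smallest of the numbers $|v_j(t)|$, $j\in F$, is at most $B\tau_l$.

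The number $Q$ of values taken by $v_F(t)$ on $I$ therefore satisfies

$$Q\le n!\prod_{l<n}(2B\tau_l+1)\le\prod_{l<n}r_l^4=R^{(13^n-1)/3}=(q/R)^{1/3}.\tag{6}$$

This includes the case $n=0$, where $Q=1$.

**Step 4: A short cycle.** Put $\eta=x^*-p/q$. Then

$$\lfloor\phi_j+w_jx^*t\rfloor=\left\lfloor\frac{w_jpt+\lfloor q\phi_j+qw_j\eta t\rfloor}q\right\rfloor.$$

By (3), $qw_j\eta t$ varies by at most $3Bq^{-9}<1$ on $I$. Each inner floor thus changes at most once. All of them are constant on some subwindow $I'$ of length at least $q^3/(N+1)$. The forcing $e(t)$ in (4) is then $q$-periodic over the transitions inside $I'$.

Among the times $\min I'+jq$ with $0\le j\le Q$, two have the same value of $v_F$. Call them $t_1$ and $t_1+cq$, where $1\le c\le Q$. The neurons outside $F$ are frozen. So by (4), $v_F$ and $s$ are $cq$-periodic from $t_1$ to the end of $I'$.

**Step 5: The cycle has the wrong rate.** Let $a$ be the number of output spikes per period, and let $\ell$ be the largest multiple of $cq$ with $t_1+\ell\in I'$. For large $R$,

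$$\ell\ge\frac{q^3}{N+1}-2Qq\ge\frac{q^3}{2(N+1)}.$$

Since $Y(t_1+\ell)-Y(t_1)=\ell a/(cq)$, inequalities (3) and (5) give, for large $R$,

$$\Big|f\Big(\frac pq\Big)-\frac a{cq}\Big|\le3\Lambda q^{-13}+\frac{2\varepsilon R}\ell\le3\Lambda q^{-13}+\frac\mu{8q^2}<\frac\mu{4q^2}.$$

By (6), $c^3\le q/(2\Lambda)$. This contradicts the hardness of $p/q$ and completes the induction. □

## B COMMON FRAMEWORK FOR THE UPPER BOUNDS

### B.1 From machines to IF circuits

We need a finite-horizon special case of Proposition 3.2 of Anonymous (2026).

**Lemma B.1.** *Consider one IF neuron with $\theta=1$ and $u(0)=0$. Suppose its cumulative input satisfies $|Z(t)-ty|\le D$ for $t\le T$, where $y\in[0,1]$. Then its spike count satisfies $|Y(t)-ty|\le D+1$ for $t\le T$.*

*Proof.* If the neuron spikes at time $t$, then $Y(t)\le Z(t)$, and $Y(t)-ty$ has not decreased. Otherwise $Y(t)>Z(t)-1$, and $Y(t)-ty$ has not increased. The claim follows by induction. □

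A *machine* consists of finitely many synchronous *components*, each with finitely many states and real registers. In step $n$ it receives an input $\xi(n)\in\{0,\frac12,1\}$. The *view* of a component is a tuple with the following entries:

- the input $\xi(n)$;
- its own state and the signs of its own registers;
- finitely many *signals*, each a function of the state of another component.

The view determines the component's next state, the increments of its registers, and its output. The machine outputs the sum over its components. Its *size* is the total number of registers and of possible view tuples.

**Lemma B.2.** *Let $\mathcal R$ be $\mathbb Z$ or $\mathbb Z[\sqrt2]$, let $0\le\gamma<1$, and let $f:[0,1]\to[0,1]$. Consider a machine of size $S$ whose increments, outputs and initial values lie in $\mathcal R$. Suppose its cumulative output satisfies $|Z(n)-nf(x)|\le c(1+C)n^\gamma$ whenever $\xi$ is a $C$-code of $x$. Then some IF circuit over $\mathcal R$ with at most $8S+2$ neurons satisfies $|Y(t)-tf(x)|\le c'(1+C)t^\gamma$ on all $C$-codes of all $x\in[0,1]$.*

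*Proof.* All thresholds equal $1$. One input neuron receives $x(t)$ and emits bits $\beta(t)$. Set $\beta(-1)=\beta(0)=0$ and $\xi(n)=\frac12(\beta(2n-3)+\beta(2n-2))$. By Lemma B.1, $\xi$ is a $(C+2)$-code of $x$.

We execute machine step $n$ between times $2n-1$ and $2n$. Between times $2n$ and $2n+1$, states and registers stay unchanged. Each register is the coordinate $z_j$ of one neuron in (1).

The *record* of a component at time $t$ lists the parity of $t$, the bits $\beta(t-2)$ and $\beta(t-1)$, its current state and signals, and the signs of its registers at time $t-1$. At $t=1$ we use the initial signs. At odd times the record determines the view.

Write the record in mixed radix as an integer $m(t)\in\{0,\dots,V\}$, where $V$ is at most eight times the number of views. Store it in $V$ neurons with $z_l(t)=m(t)-l$, for $l=1,\dots,V$. Then every function of the record is affine in the spikes:

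$$\psi(m(t))=\psi(0)+\sum_{l=1}^V\big(\psi(l)-\psi(l-1)\big)s_l(t).$$

Each digit of $m(t+1)$ is either a spike at time $t$ or a function of a single record at time $t$. Hence $m(t+1)-m(t)$ is affine in $s(t)$, with integer coefficients. The register increments are also affine in $s(t)$, with coefficients in $\mathcal R$. These updates have the form (1), and their initial values can be set through $u(0)$.

Finally, the output neuron receives twice the output of step $n$ at time $2n$. This current is again affine in the preceding spikes. Its cumulative input is $2Z(\lfloor t/2\rfloor)+\mathcal O(1)$, so Lemma B.1 finishes the proof. □

### B.2 The controller

Fix an admissible $f$ and an integer $K\ge8$. Divide machine time into *epochs* $i=i_0,i_0+1,\dots$ of length $K^i$. Epoch $i$ ends at $t_i=\sum_{j=i_0}^iK^j\le2K^i$, and we put $t_{i_0-1}=0$. The *controller* is one component with integer counters. It performs three tasks in parallel.

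**Timing.** At the start of epoch $i$, one counter holds $K^i-1$ and a second holds $0$. Each step lowers the first by $1$ and raises the second by $K$. In the step that finds the first empty, the second is raised by $K-1$ instead and the roles are exchanged. The parity of $i$ is available as a signal.

**Tallying.** The integers $2\xi(n)$ are summed over each epoch, in two counters that are used alternately.

**Computing.** The controller simulates a Turing machine that uses at most $c_1i$ cells in epoch $i$. Each tape is treated as two stacks. The symbols of a stack are dealt cyclically to $h$ counters. Each counter stores its share as a numeral with nonzero digits in a fixed base $b_0$.

A push or pop multiplies or divides one counter by $b_0$, which takes $\mathcal O(b_0^{c_1i/h})$ steps. Choose $h$ so that this is $\mathcal O(K^{(1-\alpha)i/2})$. Then $\mathcal O(K^{\alpha i})$ Turing steps take $o(K^i)$ machine steps.

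Repeated halving empties a counter of value $X\le2K^i$ onto the tape, using $2X+\mathcal O(i)$ steps and $\mathcal O(i)$ tape operations. Repeated doubling does the reverse, using $\mathcal O(X+i)$ steps and $\mathcal O(i)$ tape operations. By counting down, the controller can therefore send a signal, called a *command*, any computed number $o(K^i)$ of times within $o(K^i)$ steps.

**The target counts.** The mean of $\xi$ over epoch $j$ is within $2CK^{-j}$ of $x$. During epoch $j+1$, the controller computes this mean to $\lceil j\log_2K\rceil$ binary digits, evaluates $f$ there, and clips the result to $[0,1]$. Call the result $\tilde f_j$. If $L_f$ is the Lipschitz constant of $f$, then

$$|\tilde f_j-f(x)|\le\big(L_f(2C+1)+1\big)K^{-j}.$$

Put $\tilde f_j=0$ for $j<i_0$, and define

$$G_i=\lfloor t_i\tilde f_{i-2}\rfloor,\qquad g_i=G_i-G_{i-1}+K^i\in[0,3K^i].$$

Since $t_i\le2K^i$, there is a constant $c_2$, depending on $f$, $K$ and $i_0$, such that

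$$|G_i-t_if(x)|\le c_2(1+C)\qquad\text{for all }i\ge i_0-1.\tag{7}$$

The tally of epoch $i-2$ is at most $2K^{i-2}$. So $g_i$ is known after at most $K^{i-1}/2+o(K^i)$ steps of epoch $i-1$.

**Generators.** A *generator* is a group of components that runs during the epochs of one parity. During the other epochs it is paused, outputs nothing and obeys commands. We use one generator for each parity. The controller itself outputs $-1$ in every step.

**Lemma B.3.** *Suppose that, given $g_i$, a generator can be prepared for epoch $i$ by $o(K^i)$ commands. Suppose these come in a bounded number of batches of equal commands, whose sizes are computable in time polynomial in $i$ and space $\mathcal O(i)$. Let $Z_i(n)$ be the generator's output over the first $n$ steps of epoch $i$. Then, for large enough $i_0$ and every step $n$ in epoch $i$,*

$$|Z(n)-nf(x)|\le c_2(1+C)+\sum_{j=i_0}^{i-1}|Z_j(K^j)-g_j|+\max_{n'\le K^i}\Big|Z_i(n')-\frac{n'g_i}{K^i}\Big|.\tag{8}$$

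*Proof.* The controller's rules do not depend on $i_0$, which enters only through its initial counters. Its work in epoch $i-1$ takes at most $K^{i-1}/2+o(K^i)$ steps, uniformly in the input. For large $i_0$ it therefore always finishes in time. The generator for epoch $i_0$ is prepared in the initial configuration.

Let $G(n)$ be the piecewise linear interpolant of the points $(t_i,G_i)$. By (7), $|G(n)-nf(x)|\le c_2(1+C)$. The slope of $G$ in epoch $i$ is $g_i/K^i-1$, so the last two terms of (8) bound $|Z(n)-G(n)|$. □

## C THEORETICAL GUARANTEE FOR THE SELF-SIMULATING CIRCUIT

### C.1 Proof of Proposition 4.1

**Step 1: Choice of constants.** The three phases describe a finite table. The state of $U$ records only the positions in its routines, a sign vector and an action. The numbers $P,p,r$ occur only as values of counters, so the table does not depend on them. Complete it arbitrarily in the cases left unspecified.

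Next choose $P$ to encode this table. That is, the lookup should map each state and the number of each sign vector to the next state and the number of the action. This prescribes finitely many prime exponents.

The work in Phase 2 has finitely many cases, indexed by $q$, $a$ and $H(z)$, and none of them involves $p$ or $r$. The equation $p^2-2r^2=1$ has arbitrarily large solutions. Choose one in which $p$ exceeds $40$, the duration of that work in every case, and all counter values that occur in it.

**Step 2: One round simulates one step.** Call $(q,z)$ *small* if $\|z\|_\infty\le40p$. This implies $\|\lambda z\|_\infty<1$. Suppose that $U$ takes a step from $(q,z)$ to $(q^+,z^+)$ with output $v_0$, and that both configurations are small. Start $U$ from $\operatorname{Enc}(a;q,z)$.

All registers are valid counters. Phases 1 and 2 therefore find $H(z)$, put $q^+$ into STATE, and obtain the correct action. They restore all other counts and leave the perturbation $\lambda z$ intact.

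In Phase 3, the register being written is never tested. Once it is written, its perturbation is $\lambda z_j^+$, so it is a valid counter again. The round thus ends in $\operatorname{Enc}(a;q^+,z^+)$, with total output $a+\lambda v_0$.

Every configuration during the round is small. Indeed, all counts are at most $p$, so a register that is not being written has absolute value at most $2p$. During writing we have $|v_j|<5$, $r\sqrt2<p$ and $p\kappa<1$. The completed inner loops thus contribute at most $10$ in total, and the current one contributes at most $15p+5$. The sum of these bounds is below $40p$.

The duration of the round does not depend on $(a,q,z)$. Phase 1 moves the same counts every time, Phase 2 ends with its timer, and Phase 3 has fixed loops. Call this duration $K$. Counting only the additions in Phase 3 gives

$$K\ge2(d+1)(p+r)^2\ge2(p+r\sqrt2)^2=2/\lambda.$$

**Step 3: Iteration.** Define

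$$\mathcal T(\varnothing)=(q_{\rm idle},0),\qquad\mathcal T(a_0,\dots,a_{i-1})=\operatorname{Enc}\big(a_0;\mathcal T(a_1,\dots,a_{i-1})\big).$$

We show by induction on $i$ that the whole orbit of this configuration is small, that the configuration recurs after $K^i$ steps, and that the output is as stated. This is clear for $i=0$.

Let $Z'$ and $y'$ belong to $\mathcal T(a_1,\dots,a_{i-1})$. Its orbit is small, so Step 2 applies to each of its steps. This gives smallness, recurrence after $K\cdot K^{i-1}$ steps, and

$$Z(Kn)=a_0n+\lambda Z'(n),\qquad Ky=a_0+\lambda y'.$$

Hence $Z(K^i)=K^iy$ and $|Z(Kn)-Kny|\le20K\lambda\le10K$. Each output has absolute value below $5$, and $0\le y\le1$. So the error changes by at most $6K$ within a round, which proves the bound $20K$.

**Step 4: Size of the coefficients.** By (2), each register equals $\sum_{j<i}\lambda^j(2c_j-1)$, with known counts $c_j\le p$. The algebraic conjugate of $\lambda$ is $1/\lambda$. So the register and its conjugate are both $\mathcal O(\lambda^{-i})$, and the same holds for its two integer coefficients. Horner's rule computes them with $\mathcal O(i)$-bit integers. □

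### C.2 Proof of Theorem 4.2

Use the controller with the $K$ of Proposition 4.1. Each generator consists of $M=\lceil K/\lambda\rceil\ge3K$ copies of $U$. A command adds $\pm1$ or $\pm\sqrt2$ to one register of the paused generator.

For epoch $i$, put $e_j=\lambda^jK^{i-1-j}$ for $0\le j<i$. We have $0\le g_i\le3Ke_0$ and $e_{j-1}/e_j=K/\lambda$. The greedy expansion of $g_i$ therefore gives digits $D_j\in\{0,\dots,M\}$ with

$$0\le g_i-\sum_{j<i}D_je_j<\lambda^{i-1}.$$

Assign to copy $l\in\{1,\dots,M\}$ the bits $a_j=\mathbf 1[D_j\ge l]$, and start it in the configuration of Proposition 4.1. Summing over the copies gives $Z_i(K^i)=\sum_jD_je_j$. Hence

$$|Z_i(K^i)-g_i|<\lambda^{i-1},\qquad\Big|Z_i(n)-\frac{ng_i}{K^i}\Big|\le20KM+1\quad(n\le K^i).$$

The digits and register values are computable in polynomial time and space $\mathcal O(i)$, since comparisons in $\mathbb Z[\sqrt2]$ reduce to squaring integers.

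At the end of an epoch, every copy is back in its starting configuration, which the controller keeps on its tape. To prepare the next run, it suffices to add the difference between the new and the old register values. This takes $\mathcal O(\lambda^{-i})$ commands, which is $o(K^i)$ because $K\ge2/\lambda$.

Lemma B.3 applies, and (8) gives

$$|Z(n)-nf(x)|\le c_2(1+C)+\frac1{1-\lambda}+20KM+1.$$

Lemma B.2 with $\gamma=0$ completes the proof. □

## D UPPER BOUND FOR INTEGER CIRCUITS

*Proof of Theorem 3.4.* Use the controller with $K=8$ and $i_0\ge k$.

**Step 1: Modules.** For integers $0\le a\le n$ with $n\ge1$, a *module* with setting $(a,n)$ outputs $3$ in the first $a$ steps of every block of $n$ steps, and $0$ otherwise. It uses two counter pairs, initially $(a,0)$ and $(n,0)$. In each step it moves one unit within each pair whose source is nonempty, and it outputs $3$ if the first pair moved. When it finds the source of the second pair empty, it first exchanges source and target in both pairs, within the same step. After $t$ steps its output is within $3a$ of $3ta/n$. A generator consists of $k+1$ modules.

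**Step 2: Settings.** For epoch $i$, put $L=8^i$, $y=g_i/(3L)\in[0,1]$ and $m=2^{\lceil3i/2^k\rceil}$. Then $L^{2^{-k}}\le m\le2L^{2^{-k}}$.

Module $0$ gets the setting $(\lfloor my\rfloor,m)$. This leaves the rate $\rho_0=y-\lfloor my\rfloor/m\in[0,1/m)$. The other modules follow the greedy expansion into unit fractions due to Fibonacci and Sylvester. For $j=1,\dots,k$:

- If $\rho_{j-1}\le m/L$, module $j$ gets $(0,1)$, and $\rho_j=\rho_{j-1}$.
- Otherwise it gets $(1,n_j)$ with $n_j=\lceil1/\rho_{j-1}\rceil$, and $\rho_j=\rho_{j-1}-1/n_j\in[0,\rho_{j-1}^2]$.

Thus $\rho_k\le\max\{m/L,m^{-2^k}\}=m/L$. For $n\le L$ it follows that

$$\Big|Z_i(n)-\frac{ng_i}L\Big|\le3(m+k)+3\rho_kL\le6m+3k.\tag{9}$$

**Step 3: Preparation and size.** An address component with $k+1$ states selects one module of the paused generator and sends each module a one-bit signal. There are four commands. One advances the address. Two raise the first or the second source counter of the selected module. The last lowers all nonzero counters of the paused modules and resets their directions.

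All settings are at most $m+L/m+1$. For fixed $k\ge1$, clearing and loading therefore take $o(L)$ commands.

The numbers $1/\rho_{j-1}$ that define the $n_j$ are below $L$, and each is at least the square of the previous one. Hence $\prod_jn_j\le2^kL^2$. The settings can thus be computed exactly in polynomial time and space $\mathcal O(i+k)=\mathcal O(i)$, with an absolute constant in the space bound.

With $k$ written on its initial tape, the controller therefore has a size that depends only on $f$. Each module has absolutely bounded size, and the address component has size $\mathcal O(k)$.

**Step 4: Conclusion.** Insert (9) into (8) and sum the geometric series. For a step $n$ in epoch $i$, the error is $\mathcal O_{f,k}(1+C+8^{i2^{-k}})$. If $i>i_0$, then $n\ge8^{i-1}$, while the first epoch only affects the constant. So the error is $\mathcal O_{f,k}\big((1+C)n^{2^{-k}}\big)$. Lemma B.2 now gives the required circuit over $\mathbb Z$ with at most $N_f+c_0k$ neurons. □
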